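# QUADRATIC CURVES VERSUS STRAIGHT LINES IN SECOND ORDER DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study methods for minimizing a function of $n\ge2$ variables which evaluate the gradient and Hessian only at the iterates, and search along a quadratic curve. Two methods with exact search are given. For both, every limit point is stationary if $f\in C^2$ has a compact initial level set.

Suppose the iterates converge to a minimizer whose Hessian has eigenvalues $0<\lambda_1\le\lambda_2\le\dots$. If the Hessian is $L$-Lipschitz, the first method converges quadratically with asymptotic constant at most $L/(2\lambda_2)$. Among deterministic exact search methods whose directions depend only on data at the iterates, this is optimal up to an absolute factor, and those using straight lines cannot guarantee less than a fixed multiple of $L/\lambda_1$.

If the third derivative is Lipschitz, the second method has order greater than $2+2^{-n+(6n)^{1/3}-4}$. With this information no deterministic method can guarantee an order above $2+2^{1-n}$ on straight lines, or, for $n\ge55$, above $2+2^{-n+7n^{1/3}+25}$ on quadratic curves.

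## Introduction

This paper is concerned with the speed of descent methods for the problem

$$\text{(A)}\qquad \min\{f(x):x\in R^n\},\qquad f\in C^2,\quad n\ge2 .$$

We write $g=\nabla f(x)$ and $H=\nabla^2f(x)$, with a subscript $k$ at the iterate $x_k$. A line search method takes steps

$$x\leftarrow x+td. \tag{1}$$

The Second Order Steepest Descent (SOSD) method of Ben-Tal and De Hulsters [1] takes steps

$$x\leftarrow x(t)=x+td+\tfrac12t^2z, \tag{2}$$

where $d$ is a signed Newton direction scaled by a parameter $\beta$, and $z=-\alpha g/\|g\|$. The search is *exact* if $t$ minimizes $f(x(t))$ over $t\ge0$. For a sequence $x_k\to x^*$ put

$$\varepsilon_k=\|x_k-x^*\|,\qquad K=\limsup_{k\to\infty}\varepsilon_{k+1}/\varepsilon_k^2 .$$

In [1], global convergence is proved under a nonsingularity condition. The main result [1, Theorem 4] assumes that $H$ is Lipschitz and positive definite near $x^*$, and asserts, for exact search and fixed $\alpha,\beta$,

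$$K\le\alpha/(4\beta^2). \tag{3}$$

Quadratic convergence is also available on straight lines, so this leaves open whether the curve can improve the rate. We show that it improves both the constant and the order, and we bound how much. It also turns out that the constant in (3) is not valid as stated (Remark 1).

Let $0<\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H^*=H(x^*)$. For $j\ge2$ let $\tau_j>2$ solve $\tau^{j-1}(\tau-2)=1$. The left side increases with $\tau$ and with $j$, so $\tau_j$ decreases with $j$, and substitution gives

$$2+2^{-j}<\tau_j<2+2^{1-j}. \tag{4}$$

Table 1 summarizes the results. The barriers are worst case statements about the deterministic methods specified in Sections 5 and 6, and $c>0$ is an absolute constant.

**Table 1: Comparison of lines and quadratic curves**

| | barrier for lines | attained here on curves | barrier for curves |
|---|---|---|---|
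| constant $K$ ($L$-Lipschitz Hessian) | $cL/\lambda_1$ | $L/(2\lambda_2)$ | $cL/\lambda_2$ |
| order (Lipschitz third derivative) | $\tau_n$ | $\tau_{n-m+1}$, $m>(6n)^{1/3}-3$ | $\tau_{n-\bar m}$, $\bar m<7n^{1/3}+24$ ($n\ge55$) |

Thus the best order on quadratic curves is $2+2^{-n+\Theta(n^{1/3})}$. It exceeds the barrier for lines whenever $n\ge6$, and the ratio of the two excesses over 2 grows faster than any power of $n$.

The gain has a simple explanation. A line through $x_k$ and a predicted solution has no freedom left, whereas a quadratic curve can cross the predicted solution in any direction $v$. The search then removes the error along $v$, and one function value on the curve measures the third derivative along $v$. A cubic form in $m$ variables has about $m^3/6$ coefficients, so $n$ such values account for about $(6n)^{1/3}$ variables.

Curvilinear searches have mainly served to secure global convergence. See [6], and [5], where the end point and initial tangent of a quadratic curve are prescribed. The classical constant of Newton's method is $L/(2\lambda_1)$ (see [7]), and the bounds for its exact line search version [10] also depend on the smallest eigenvalue.

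Raising the order by memory is classical in one variable [11]. In several variables, third derivatives are estimated from past function values and gradients in [9], and from Hessian differences in [12], with global complexity bounds in [4]. We use both kinds of data, together with Chebyshev's correction and a cyclic renewal of coordinates as in [8]. Our barriers use successive perturbation, as in the one variable result [2], and chains of hidden directions, as in [3]. We know of no published result separating curves from lines by their rates. Methods which evaluate derivatives at a second point in each iteration, such as that of order $1+\sqrt2$ in [13], lie outside the present setting.

Sections 1 and 2 give the basic iteration and its global convergence. The two rates are proved in Sections 3 and 4, and the barriers in Sections 5 and 6.

## §1. DERIVATION OF THE DIRECTION VECTORS $d$ AND $z$

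Let $H$ be positive definite and write $\|y\|_H=(y^THy)^{1/2}$. Given a step $s$ and a unit vector $v$, put

$$w=\pm\frac{\|s\|_H}{\|v\|_H}\,v,\qquad\text{with the sign such that } w^THs\ge0 .$$

The conditions $x(1)=x+s$ and $x'(1)=w$ determine

$$d=2s-w,\qquad z=2(w-s). \tag{1.1}$$

For this curve

$$x(2)=x+2w,\qquad x(t)-x(1)=(t-1)\big(tw+(1-t)s\big). \tag{1.2}$$

Since $\|tw+(1-t)s\|_H^2=\|s\|_H^2-2t(1-t)(\|s\|_H^2-w^THs)\ge\frac12\|s\|_H^2$, we have

$$\|x(t)-x(1)\|_H\ge|t-1|\,\|s\|_H/\sqrt2\qquad\text{for all }t. \tag{1.3}$$

Fix $\sigma>0$. When $H_k$ is nonsingular, put $p_k=-H_k^{-1}g_k$ and $\ell_k=\|p_k\|$.

**Basic iteration.** Stop if $g_k=0$. Otherwise:

1. If $H_k$ is positive definite, choose $s_k,v_k$ and form $d_k,z_k$ by (1.1). The iteration is called *regular* if, in addition,
$$-g_k^Td_k\ge\sigma\|g_k\|\big(\|d_k\|^2+\|z_k\|^2+\|g_k\|^2\big). \tag{1.4}$$
2. If the iteration is not regular, take $z_k=-g_k/\|g_k\|$ and $d_k=\pm p_k/\ell_k$ with $g_k^Td_k\le0$. Take $d_k=0$ if $H_k$ is singular.
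3. Obtain $t_k$ and $x_{k+1}$ by an exact search along (2).

Step 2 is the step of [1] with $d$ normalized. Our two methods differ only in the choice of $s_k$ and $v_k$.

## §2. GLOBAL CONVERGENCE

**Theorem 1 [Global Convergence].** *Let $f\in C^2$ and let $\{x:f(x)\le f(x_0)\}$ be compact. For any choice of $s_k,v_k$ the basic iteration is well defined, and every limit point of $\{x_k\}$ is stationary.*

**Proof.** Since $(d_k,z_k)\ne0$, we have $\|x(t)\|\to\infty$ as $t\to\infty$. Hence $t_k$ exists, and $f(x_k)$ is nonincreasing.

Suppose a subsequence tends to $\bar x$ with gradient $\bar g\ne0$. Inequality (1.4) implies $\|d_k\|,\|z_k\|\le1/\sigma$, so the directions are bounded in all iterations. We may assume that along the subsequence $d_k\to\bar d$, $z_k\to\bar z$, and either all iterations are regular or none is. Let $\varphi(t)=f(\bar x+t\bar d+\frac12t^2\bar z)$. From

$$f(\bar x)\le f(x_{k+1})\le f(x_k+td_k+\tfrac12t^2z_k)$$

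we obtain $\varphi(t)\ge\varphi(0)$ for $t\ge0$.

In the regular case $\varphi'(0)\le-\sigma\|\bar g\|^3<0$, a contradiction. In the other case $\varphi'(0)=\bar g^T\bar d\le0$, so $\bar g^T\bar d=0$. When $d_k\neq0$,

$$|d_k^TH_kd_k|=|g_k^Td_k|/\ell_k\le|g_k^Td_k|\,\|H_k\|/\|g_k\| .$$

Thus $d_k^TH_kd_k\to0$ and $\varphi''(0)=\bar g^T\bar z=-\|\bar g\|<0$, again a contradiction. ∎

In Sections 3 and 4 we assume, as in [1]:

**(H)** *The sequence $\{x_k\}$ is infinite and converges to a point $x^*$ with $g(x^*)=0$ and $H^*$ positive definite.*

By Theorem 1 this holds for every strongly convex $f\in C^2$, unless the method stops at the solution.

## §3. THE SOSD-T ALGORITHM FOR A LIPSCHITZ HESSIAN

The method **SOSD-T** (tangent version) takes $s_k=p_k$, and takes for $v_k$ a unit eigenvector of $H_k$ belonging to its smallest eigenvalue. It uses no past data.

**Theorem 2 [Quadratic Convergence of SOSD-T].** *Assume* (H), *and let the Hessian be $L$-Lipschitz near $x^*$. Then*

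$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|^2}\le\frac{L}{2\lambda_2}.$$

The proof rests on a lemma which says that the search acts as a projection.

**Lemma 1.** *Assume* (H) *for the basic iteration, with $s_k=p_k+o(\ell_k)$. Put $b_k=x_k+s_k-x^*$. Then $\ell_k/\varepsilon_k\to1$, $\varepsilon_{k+1}=o(\varepsilon_k)$, all late iterations are regular, and*

$$x_{k+1}-x^*=b_k-\frac{v_k^TH_kb_k}{v_k^TH_kv_k}\,v_k+o(\|b_k\|). \tag{3.1}$$

**Proof.** We omit the index $k$. Continuity of the Hessian gives $x+p-x^*=o(\varepsilon)$. Hence $\ell/\varepsilon\to1$ and $b=o(\ell)$. The norms of $s$ and $w$ are of exact order $\ell$, and $g=-Hs+o(\ell)$. Therefore

$$-g^Td=2\|s\|_H^2-s^THw+o(\ell^2)\ge\|s\|_H^2+o(\ell^2).$$

The right side of (1.4) is $O(\ell^3)$, so late iterations are regular.

We have $f(x_{k+1})\le f(x+s)$, and both points tend to $x^*$. Thus $\varepsilon_{k+1}=O(\|b\|)=o(\varepsilon)$. By (1.3), $\theta=t_k-1$ satisfies $\theta=O(\|b\|/\ell)=o(1)$. Consequently

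$$x_{k+1}-x^*=b+\theta w+\tfrac12\theta^2z=b+\theta w+o(\|b\|),$$

and $g_{k+1}=H(b+\theta w)+o(\|b\|)$. Since $t_k>0$, exactness gives $g_{k+1}^T(w+\theta z)=0$, whence

$$w^TH(b+\theta w)=o(\ell\|b\|).$$

Solving for $\theta$ proves (3.1). ∎

**Proof of Theorem 2.** Here $H_kb_k=H_k(x_k-x^*)-g_k$, so $\|H_kb_k\|\le\frac L2\varepsilon_k^2$ and $b_k=O(\varepsilon_k^2)$. As $v_k$ is an eigenvector, (3.1) becomes

$$x_{k+1}-x^*=(I-v_kv_k^T)b_k+o(\varepsilon_k^2).$$

The norm of $(I-v_kv_k^T)H_k^{-1}$ is the reciprocal of the second smallest eigenvalue of $H_k$, and tends to $1/\lambda_2$. ∎

For Rosenbrock's function, the first test problem of [1], $\lambda_2/\lambda_1$ is about 2500.

## §4. THE SOSD-M ALGORITHM FOR A LIPSCHITZ THIRD DERIVATIVE

For a symmetric trilinear form $S$, we denote by $S[y]$ the matrix and by $S[y,y']$ the vector obtained by fixing one or two arguments. Let $T=\nabla^3f(x^*)$.

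Let $m\ge1$ be the largest integer with $m+\binom{m+2}{3}\le n$, and put $N=n-m$. Maximality gives $n<m+1+\binom{m+3}3\le(m+3)^3/6$, so

$$m>(6n)^{1/3}-3. \tag{4.1}$$

Also $m\ge2$ when $n\ge6$.

Let $e_1,\dots,e_n$ be the coordinate vectors and $W=\operatorname{span}(e_{N+1},\dots,e_n)$. The cubic forms on $W$ make up a space of dimension $\binom{m+2}3\le N$. We can therefore fix unit vectors $v^1,\dots,v^N\in W$ such that a cubic form on $W$ is determined by its values at them. Let $i(k)\in\{1,\dots,N\}$ be congruent to $k$ modulo $N$.

The method **SOSD-M** (memory version) takes $v_k=v^{i(k)}$. After a regular iteration $j$ it records, with $h=2w_j$,

$$u_j=\frac{x_{j+1}-x_j}{\|x_{j+1}-x_j\|},\qquad Y_j=\frac{H_{j+1}-H_j}{\|x_{j+1}-x_j\|},$$

$$\gamma_j=6\,\frac{f(x_j+h)-f(x_j)-g_j^Th-\frac12h^TH_jh}{(v_j^Th)^3}.$$

By (1.2), the point $x_j+h$ lies on the curve that was searched.

From the last $N$ records we form an estimate $q_k$ of $T[p_k,p_k]$ and an accuracy level $\eta_k$. Let $j$ range over $k-N,\dots,k-1$, and let $B_k$ have columns $u_{k-N},\dots,u_{k-1},e_{N+1},\dots,e_n$. Suppose that these $N$ iterations were regular and that

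$$|\det B_k|^3>\ell_{k-N}. \tag{4.2}$$

Fit a symmetric trilinear form $S_k$ on $W$ to the equations $S_k[v_j,v_j,v_j]=\gamma_j$ by least squares. Write $p_k=\sum_j\mu_ju_j+\bar p$ with $\bar p\in W$, and define $\bar q$ by

$$u_j^T\bar q=\bar p^TY_j\bar p,\qquad e_i^T\bar q=S_k[\bar p,\bar p,e_i]\quad(i>N).$$

Then set

$$q_k=\sum_j\mu_jY_j(p_k+\bar p)+\bar q,\qquad\eta_k=\ell_{k-N}/|\det B_k|^3 .$$

In all other cases set $q_k=0$ and $\eta_k=1$. Finally take

$$s_k=p_k+H_k^{-1}\big(\omega_ke_{i(k)}-\tfrac12q_k\big),\qquad\omega_k=\eta_k\ell_k^2|\log\ell_k|, \tag{4.3}$$

but replace $s_k$ by $p_k$ if $\|s_k-p_k\|>\ell_k^{3/2}$. All this takes $O(n^3)$ operations and storage.

The term $\omega_ke_{i(k)}$ is slightly larger than the uncertainty of the prediction. Its purpose is to keep the next $N$ steps independent of each other and of $W$.

**Theorem 3 [Order of Convergence of SOSD-M].** *Assume* (H), *and let $f$ have a Lipschitz third derivative near $x^*$. Put $\tau=\tau_{n-m+1}$. Then $\tau^{-k}\log(1/\varepsilon_k)$ has a finite positive limit. In particular $K=0$ and*

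$$\lim_{k\to\infty}\frac{\log\varepsilon_{k+1}}{\log\varepsilon_k}=\tau>2+2^{-n+(6n)^{1/3}-4}.$$

We first record a fact about recurrences.

**Lemma 2.** *Let $N\ge1$ and $a_{k+1}=2a_k+a_{k-N}+O(k)$. Then $a_k/\tau_{N+1}^k$ converges. The limit is positive if $a_k/k\to+\infty$.*

**Proof.** Put $\tau=\tau_{N+1}$, a simple root of the characteristic equation $\zeta^N(\zeta-2)=1$. A root with $|\zeta|\ge\tau$ has $|\zeta-2|\le\tau-2$, and so equals $\tau$. Since $\sum k\tau^{-k}<\infty$, convergence follows by variation of constants.

For a large constant $C$, the numbers $a'_k=a_k-Ck$ satisfy $a'_{k+1}\ge2a'_k+a'_{k-N}$ for all large $k$. If $a_k/k\to+\infty$ they are eventually positive. By induction they are then bounded below by a positive multiple of $\tau^k$. ∎

**Proof of Theorem 3.** The safeguard after (4.3) makes Lemma 1 applicable. So for large $k$ the iterations are regular and $\ell_k$ decreases. Taylor's formula gives

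$$Y_j=T[u_j]+O(\ell_j),\qquad\gamma_j=T[v_j,v_j,v_j]+O(\ell_j).$$

Hence, when (4.2) holds, $S_k$ differs from the restriction of $T$ to $W$ by $O(\ell_{k-N})$.

The columns of $B_k$ are unit vectors, so $|\det B_k|\le1$ and $\|B_k^{-1}\|=O(1/|\det B_k|)$. Thus $\mu_j$ and $\bar p$ are $O(\ell_k/|\det B_k|)$. The symmetry of $T$ gives

$$T[p_k,p_k]=\sum_j\mu_jT[u_j](p_k+\bar p)+T[\bar p,\bar p],\qquad u_j^TT[\bar p,\bar p]=\bar p^TT[u_j]\bar p .$$

Comparison with the definitions of $q_k$ and $\bar q$ yields

$$q_k=T[p_k,p_k]+O(\eta_k\ell_k^2). \tag{4.4}$$

This is also true when $q_k=0$ and $\eta_k=1$. In both cases $\ell_k\le\eta_k\le1$ for large $k$. The correction in (4.3) is therefore $O(\ell_k^2|\log\ell_k|)$, and the safeguard is eventually inactive.

Expanding $g(x^*)=0$ about $x_k$ gives

$$H_k(x_k+p_k-x^*)=\tfrac12T[p_k,p_k]+O(\ell_k^3).$$

With (4.3) and (4.4) this implies

$$H_kb_k=\omega_ke_{i(k)}+O(\eta_k\ell_k^2)=\omega_k\big(e_{i(k)}+o(1)\big).$$

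Since $v_k\in W$ is orthogonal to $e_{i(k)}$, (3.1) reduces to

$$x_{k+1}-x^*=\omega_k\big(H^{*-1}e_{i(k)}+o(1)\big). \tag{4.5}$$

Convergence is superlinear, so

$$u_{k+1}=-H^{*-1}e_{i(k)}/\|H^{*-1}e_{i(k)}\|+o(1).$$

It follows that $|\det B_k|$ tends to the leading $N\times N$ minor of $H^{*-1}$ divided by $\prod_{i\le N}\|H^{*-1}e_i\|$. This number is positive. Thus (4.2) holds eventually, and $\eta_k$ is of exact order $\varepsilon_{k-N}$.

For $a_k=\log(1/\varepsilon_k)$, equation (4.5) now reads

$$a_{k+1}=2a_k+a_{k-N}-\log a_k+O(1).$$

In particular $a_{k+1}\le3a_k+O(1)$, so $\log a_k=O(k)$. Superlinear convergence gives $a_k/k\to\infty$. Lemma 2, (4) and (4.1) complete the proof. ∎

## §5. THE BEST POSSIBLE CONSTANT

In this section a method is any deterministic rule which, from a given $x_0$, chooses $d_k,z_k$ as functions of $x_0,\dots,x_k$ and of the values of $f,g,H$ at these points. It then performs an exact search. If the search has several minimizers, any of them may be taken.

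**Theorem 4 [Barriers for the Constant].** *There is an absolute constant $c>0$ with the following property. Let such a method, a number $L>0$ and a matrix $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_1\le\dots\le\lambda_n$ be given. Then there are a strongly convex $f$, with $L$-Lipschitz Hessian and $H(x^*)=Q$ at its minimizer, and a run with all $x_k\ne x^*$, such that either $x_k\not\to x^*$ or*

$$K\ge cL/\lambda_2 .$$

*If the method always takes $z_k=0$, the same holds with $K\ge cL/\lambda_1$.*

**Proof.** Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to 1 for $\|x\|\le\frac12$ and to 0 for $\|x\|\ge\frac34$. Its profile is taken independent of $n$. The function

$$\phi(x)=\big(\rho\|\zeta\|-\zeta^T(x-a)\big)\,\chi\big((x-a)/\rho\big) \tag{5.1}$$

is nonnegative. There is an absolute $c_1\in(0,1]$ such that $\|\zeta\|\le c_1L\rho^2$ implies $\|\nabla^i\phi\|\le L\rho^{3-i}$ for $0\le i\le3$.

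We construct functions $f_k$ with minimizers $x_k^*$. Start with $f_0=\frac12(x-x_0^*)^TQ(x-x_0^*)$, where $x_0^*\ne x_0$, and with $\rho_{-1}=\lambda_1/(8L)$. At step $k$ the data of $f_k$ determine the search curve $\Gamma_k$. Put

$$\delta_k=\|x_k-x_k^*\|,\qquad\rho_k=\min\{\delta_k,\rho_{k-1}/8\}.$$

Let $f_{k+1}=f_k+\phi_k$, where $\phi_k$ is (5.1) with $a=x_k^*$, $\rho=\rho_k$ and a vector $\zeta_k$ of norm at most $c_1L\rho_k^2$. This vector is chosen below so that $x_{k+1}^*\notin\Gamma_k$, which keeps $\delta_{k+1}>0$. Let $x_{k+1}$ minimize $f_{k+1}$ on $\Gamma_k$.

By induction, $f_{k+1}$ is quadratic with Hessian $Q$ on the ball $\|x-x_k^*\|\le\rho_k/2$, and

$$x_{k+1}^*-x_k^*=Q^{-1}\zeta_k,\qquad\|Q^{-1}\zeta_k\|\le L\rho_k^2/\lambda_1\le\rho_k/64 .$$

The support of $\phi_{k+1}$ lies inside that ball. Hence the Hessians of the $\phi_k$ have disjoint supports, so that $\|\nabla^2f_k-Q\|\le\lambda_1/64$ and $\|\nabla^3f_k\|\le L$.

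The limit $f=f_0+\sum\phi_k$ therefore has the stated properties, with $x^*=\lim x_k^*$ and $\delta_k/2\le\varepsilon_k\le2\delta_k$. For $j\ge k$, the function $\phi_j$ is nonnegative and vanishes near $x_k$. So the data at $x_k$ are those of $f$, and $x_k$ minimizes $f$ on $\Gamma_{k-1}$. We have thus constructed a run on $f$.

It remains to choose $\zeta_k$ and to treat runs with $x_k\to x^*$ and $K<\infty$. In such a run $\delta_{k+1}/\delta_k\to0$, so $\rho_k=\delta_k$ for all large $k$.

*Case (a): curves.* The admissible displacements $Q^{-1}\zeta_k$ include the disc of radius $R=c_1L\rho_k^2/\lambda_2$ in the first two coordinates. The projection of $\Gamma_k$ on these coordinates lies on a parabola or a line, hence on the boundary of a convex set.

If the projection of $x_k^*$ is at distance at least $R/2$ from this boundary, take $\zeta_k=0$. Otherwise move it to a nearest boundary point, and then by $R/2$ along an outward normal. In both cases $\delta_{k+1}\ge R/2$. Hence $K\ge c_1L/(16\lambda_2)$.

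*Case (b): lines.* Consider the line through $x_k$ with direction $d_k$, using any nonzero direction in its place if $d_k=0$. Let $\pi$ be the $Q$-orthogonal projection on this line, and put

$$E_k=Q^{-1}-d_kd_k^T/(d_k^TQd_k)\ne0 .$$

Displacing a point $a$ by $Q^{-1}\zeta$ changes $a-\pi(a)$ by $E_k\zeta$. Take $\zeta_k$ of norm $c_1L\rho_k^2$ along a leading eigenvector of $E_k$. For one of the two signs,

$$\|x_{k+1}^*-\pi(x_{k+1}^*)\|\ge c_1L\rho_k^2\|E_k\|.$$

For large $k$ we have $t_k>0$, and $x_{k+1}$ lies inside the ball on which $f_{k+1}$ is quadratic. So $x_{k+1}=\pi(x_{k+1}^*)$, and $x_{k+1}-x_{k+1}^*$ is $Q$-orthogonal to $d_k$. Since $x_{k+2}-x_{k+1}^*=o(\delta_{k+1})$, the direction $d_{k+1}$ is asymptotically parallel to this vector.

For $Q$-orthogonal vectors $d,d'$ we have

$$\frac{dd^T}{d^TQd}+\frac{d'd'^T}{d'^TQd'}\preceq Q^{-1}.$$

Therefore $E_k+E_{k+1}\succeq Q^{-1}-o(1)I$, and $\limsup\|E_k\|\ge1/(2\lambda_1)$. Hence $K\ge c_1L/(16\lambda_1)$. ∎

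**Remark 1.** The method of [1], with exact search and fixed $\alpha,\beta$, belongs to this class. It converges on the function just constructed, by [1, Theorem 1]. Taking $L$ large contradicts (3). Theorem 2 gives a valid bound, for modified directions, under the same local hypotheses.

## §6. THE BEST POSSIBLE ORDER

We now allow more information and any stepsize rule. A *plane method* starts from a given $x_0$ and the values of $f,g,H$ there. At step $k$ it names an affine plane $\Pi_k$ through $x_k$ and is told the restriction of $f$ to $\Pi_k$. It then selects $x_{k+1}\in\Pi_k$ and is told $g_{k+1},H_{k+1}$. All choices are deterministic, and memory is unlimited. A *line method* is defined in the same way, with $\Pi_k$ a line.

Every curve (2) lies in a plane. So SOSD-M, with ties in the search resolved by the smallest $t$, is a plane method.

**Theorem 5 [Barriers for the Order].** *In each case below there are a strongly convex $f\in C^4$, with bounded derivatives of orders two to four, and a constant $C$, such that $\varepsilon_k\ge\exp(-C\tau^k)$ for all $k$.*

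(i) *For any line method, with $n\ge2$ and $\tau=\tau_n$.*

(ii) *For any plane method, with $n\ge55$ and $\tau=\tau_{n-\bar m}$, where $\bar m$ is the least even integer not below $7n^{1/3}+22$.*

Part (ii) needs a lemma on cubic forms. Trilinear forms carry the Frobenius inner product.

**Lemma 3.** *Let $U$ be a Euclidean space of dimension $\bar m$, and $F\subset U$ a subspace of dimension $\nu=\bar m/2$. Let $\Psi$ be a subspace of codimension at most $4n$ in the symmetric trilinear forms on $U$. Then for some unit $y\in F$ the map*

$$J_y:\Psi\to U,\qquad J_yS=S[y,y],$$

*has at least $\nu+3$ singular values not below $1/\sqrt{12}$.*

**Proof.** Let $\{S_l\}$ be an orthonormal basis of $\Psi^\perp$, and put $G_y=\sum_lS_l[y,y]S_l[y,y]^T$. For unit $y$, the symmetric part of $y\otimes y\otimes\xi$ has squared norm $\frac13(\|\xi\|^2+2(y^T\xi)^2)$. Its projection on $\Psi$ is $J_y^T\xi$. Hence

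$$J_yJ_y^T\succeq\tfrac13I-G_y. \tag{6.1}$$

Let $y$ be uniformly distributed on the unit sphere of $F$. For a symmetric matrix $M$ on $F$, the mean of $(y^TMy)^2$ is

$$\frac{2\operatorname{tr}(M^2)+(\operatorname{tr}M)^2}{\nu(\nu+2)}.$$

Apply this to the restrictions $M_{li}$ of $S_l[\xi_i]$ to $F$, where $\{\xi_i\}$ is an orthonormal basis of $U$. We have $\sum_{l,i}\operatorname{tr}(M_{li}^2)\le4n$. Moreover $\operatorname{tr}M_{li}=\langle S_l,I_F\otimes\xi_i\rangle$, where $I_F$ is the projector on $F$. So Bessel's inequality gives $\sum_l(\operatorname{tr}M_{li})^2\le\nu$ for each $i$. Thus some $y$ has

$$\operatorname{tr}G_y\le\frac{8n+\bar m\nu}{\nu(\nu+2)}\le\frac{32n}{\bar m^2}+2 .$$

At most $128n/\bar m^2+8\le\nu-3$ eigenvalues of $G_y$ then exceed $\frac14$. The claim follows from (6.1). ∎

**Proof of Theorem 5.** Take $N=n-1$ in (i), and $N=n-\bar m-1\ge2$ in (ii), so that $\tau=\tau_{N+1}$. Let $\kappa>0$ be sufficiently small in terms of $n$. Put $\kappa_k=2^{-k}\kappa$ and

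$$r_j=\kappa\quad(j\le0),\qquad r_{k+1}=\kappa_kr_k^2r_{k-N}.$$

Lemma 2, applied to $\log(1/r_k)$, gives $r_k\ge\exp(-C\tau^k)$. It is therefore enough to arrange $\varepsilon_k\ge r_k$. The constants in the $O$-terms below depend only on $n$ and $\chi$.

Let $\Pi_{-1}=\{x_0\}$ and $f_0=\frac12\|x-x_0^*\|^2$, with $\|x_0^*-x_0\|=3r_0$. As before, $x_k^*$ denotes the minimizer of $f_k$. After the method has named $\Pi_k$, we answer it with

$$f_{k+1}=f_k+\phi_k,\qquad\phi_k(x)=P_k(x)\,\chi\big((x-x_k^*)/R\big),\qquad R=r_{k-N}.$$

Here $P_k$ is a polynomial of degree at most three with the following properties.

* (P1) $\nabla^iP_k=O(\kappa_kR^{4-i})$ on $\|x-x_k^*\|\le R$, for $0\le i\le3$.
* (P2) For $j\ge0$ with $k-N<j\le k$, $P_k$ vanishes on $\Pi_{j-1}$, and its gradient and Hessian vanish at $x_j$.
* (P3) There is a unit vector $\xi\perp\Pi_k$ such that either $P_k=0$ and $\xi^T(x_k^*-x_k)\ge2r_{k+1}$, or $\nabla P_k(x_k^*)=-3r_{k+1}(\xi+O(\kappa))$ and $\xi^T(x_k^*-x_k)\ge0$.

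We first show that these properties suffice. By (P1), all derivatives of $\phi_k$ up to order four are $O(\kappa_k)$. So $f=f_0+\sum\phi_k$ has the required smoothness, and the Hessians of $f$ and of all $f_k$ are $I+O(\kappa)$. In the first alternative of (P3) the minimizer does not move. In the second,

$$x_{k+1}^*-x_k^*=3r_{k+1}(\xi+O(\kappa)). \tag{6.2}$$

In both,

$$\|x_{k+1}^*-x_k^*\|\le4r_{k+1},\qquad\operatorname{dist}(x_{k+1}^*,\Pi_k)\ge\xi^T(x_{k+1}^*-x_k)\ge2r_{k+1}. \tag{6.3}$$

Since $4\sum_{i>j}r_i\le r_j$, it follows that

$$\operatorname{dist}(x_k^*,\Pi_{j-1})\ge r_j\qquad(0\le j\le k). \tag{6.4}$$

Thus the support of $\phi_k$ misses $\Pi_{j-1}$, and with it $x_j$, whenever $j\le k-N$. Together with (P2), this shows that $\phi_k$ alters no earlier answer. The constructed sequence is therefore the run of the method on $f$. Letting $k\to\infty$ in (6.4) gives $\varepsilon_j\ge r_j$.

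It remains to construct $P_k$, which we do by induction.

*Case (i).* We maintain an affine function $h_k$ with unit gradient which vanishes on $\Pi_j$ for $\max\{k-N,-1\}\le j\le k-1$ and has $h_k(x_k^*)\ge2r_k$. Such an $h_0$ exists.

Consecutive lines intersect, so $N=n-1$ of them lie in a hyperplane. Hence we can choose $h_{k+1}$ with the required zeros and with $h_{k+1}(x_k^*)\ge0$. Put $\xi=\nabla h_{k+1}$. If $h_{k+1}(x_k^*)\ge2r_{k+1}$, take $P_k=0$. Otherwise take

$$P_k=-3r_{k+1}\,h_{k+1}\,\tilde h^2,\qquad\tilde h=h_k/h_k(x_k^*).$$

On the ball of (P1) we have $|h_{k+1}|\le3R$, $|\tilde h|\le2R/r_k$ and $\|\nabla\tilde h\|\le1/(2r_k)$, which proves (P1). For the indices in (P2), $h_k$ vanishes on $\Pi_{j-1}$, and all three affine factors vanish at $x_j\in\Pi_{j-1}\cap\Pi_j$. Finally

$$\nabla P_k(x_k^*)=-3r_{k+1}\big(\xi+2h_{k+1}(x_k^*)\nabla\tilde h\big),$$

and the second term in the bracket has norm at most $2r_{k+1}/r_k\le2\kappa$. This is (P3), and (6.3) gives $h_{k+1}(x_{k+1}^*)\ge2r_{k+1}$.

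*Case (ii).* Put $x_{-1}^*=x_0$. Let $A_k$ be the affine hull of $x_{k-1}^*$, of $\Pi_{k-1}$, and of the iterates $x_j$ with $k-N<j<k$. It contains $x_k$ and has dimension at most $N+1=n-\bar m$.

We maintain a subspace $U_k\perp A_k$ of dimension $\bar m$. Forms on $U_k$ are extended to $R^n$ by orthogonal projection. Let $\Psi_k$ consist of the symmetric trilinear forms $S$ on $U_k$ for which the cubic

$$C_S(x)=S[x-x_{k-1}^*,\,x-x_{k-1}^*,\,x-x_{k-1}^*]$$

vanishes on the planes listed in (P2). Each of these planes meets $A_k$, so $C_S$ restricts to a homogeneous cubic in two variables on it. Each plane thus imposes at most four linear conditions, and $\Psi_k$ has codimension at most $4n$. The gradient and Hessian of $C_S$ vanish on $A_k$. Hence $C_S$ satisfies (P2) for every $S\in\Psi_k$.

Let $y_k$ be the projection of $(x_k^*-x_{k-1}^*)/(3r_k)$ on $U_k$. The induction hypothesis is:

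$$J_{y_k}:\Psi_k\to U_k\ \text{ has at least }\nu+3\text{ singular values not below }\tfrac14. \tag{6.5}$$

For $k=0$ choose $U_0$ containing $x_0^*-x_0$. Then $\Psi_0$ consists of all symmetric trilinear forms on $U_0$, and (6.5) follows from (6.1).

Assume (6.5), and let $X\subset U_k$ be spanned by the corresponding left singular vectors. Once $\Pi_k$ is named, $A_{k+1}$ is known. It lies in the affine hull of $A_k$, $\Pi_k$ and $x_k^*$, whose dimension exceeds that of $A_k$ by at most three. Choose $U_{k+1}$ so that it contains all vectors of $U_k$ orthogonal to $A_{k+1}$. Then $\dim(X\cap U_{k+1})\ge\nu$, and $\Psi_{k+1}$ is determined.

By Lemma 3 there is a unit $\xi\in X\cap U_{k+1}$ such that $J_\xi:\Psi_{k+1}\to U_{k+1}$ has at least $\nu+3$ singular values not below $1/\sqrt{12}$. Since $\xi\in X$, we have $\xi=S[y_k,y_k]$ for some $S\in\Psi_k$ of norm at most 4. Take

$$P_k=-\frac{r_{k+1}}{9r_k^2}\,C_S .$$

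Property (P1) holds because $r_{k+1}/r_k^2=\kappa_kR$, and $\|x-x_{k-1}^*\|\le5R$ on the ball. Property (P2) was shown above. Also $\nabla P_k(x_k^*)=-3r_{k+1}\xi$, and $\xi$ is orthogonal to $A_{k+1}$, which contains $\Pi_k$ and $x_k^*$. This is (P3).

By (6.2), $y_{k+1}=\xi+O(\kappa)$, so $\|J_{y_{k+1}}-J_\xi\|=O(\kappa)$. As $1/\sqrt{12}>\frac14$, hypothesis (6.5) holds at step $k+1$. ∎

**Remarks**

(i) Theorems 2 and 4 determine the best constant only up to an absolute factor. Theorems 3 and 5 determine the power $n^{1/3}$, but leave its coefficient between $6^{1/3}$ and 7.

(ii) The rates are asymptotic and assume exact arithmetic. The gain in order is very small for large $n$, and Theorem 5 shows that this is unavoidable. No numerical experiments are reported.

## References

(1) Ben-Tal, A. and De Hulsters, L. "The Second Order Steepest Descent Method" Technical Report 86-33, September 1986.

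(2) Brent, R., Winograd, S. and Wolfe, P. "Optimal Iterative Processes for Root-Finding" Numer. Math. 20 (1973) 327-341.

(3) Carmon, Y., Duchi, J.C., Hinder, O. and Sidford, A. "Lower Bounds for Finding Stationary Points I" Math. Prog. 184 (2020) 71-120.

(4) Cartis, C., Jerad, S. and Welzel, K. "On Global Rates for Regularization Methods Based on Secant Derivative Approximations" arXiv:2509.07580.

(5) Donnini, F., Lapucci, M. and Mansueto, P. "Efficient Globalization of Heavy-Ball Type Methods for Unconstrained Optimization Based on Curve Searches" arXiv:2505.19705.

(6) Moré, J.J. and Sorensen, D.C. "On the Use of Directions of Negative Curvature in a Modified Newton Method" Math. Prog. 16 (1979) 1-20.

(7) Ortega, J.M. and Rheinboldt, W.C. Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

(8) Polak, E. "A Globally Converging Secant Method with Applications to Boundary Value Problems" SIAM J. Numer. Anal. 11 (1974) 529-537.

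(9) Schnabel, R.B. and Chow, T. "Tensor Methods for Unconstrained Optimization Using Second Derivatives" SIAM J. Optim. 1 (1991) 293-315.

(10) Shea, B. and Schmidt, M. "Greedy Newton: Newton's Method with Exact Line Search" arXiv:2401.06809.

(11) Traub, J.F. Iterative Methods for the Solution of Equations, Prentice-Hall, Englewood Cliffs, N.J., 1964.

(12) Welzel, K. and Hauser, R.A. "Approximating Higher-Order Derivative Tensors Using Secant Updates" SIAM J. Optim. 34 (2024); arXiv:2301.11678.

(13) Werner, W. "Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung" Numer. Math. 32 (1979) 333-342.
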